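# Vectors of survival functions under interval censoring: the exact posterior and its hidden states

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the posterior distribution of $d$ dependent neutral to the right survival functions, given any combination of exact, right-, left- and interval-censored observations with delayed entry. The prior may be generated by any vector of completely random measures without drift or fixed atoms, and censoring is non-informative. The posterior is completely random conditionally on an explicit finite Markov chain, which has one state in the right-censored case of Epifani and Lijoi. Under a non-degeneracy condition on the prior, the chain has the fewest possible states between observation times for every doubly censored or current status sample with a common entry time, and for every sample with untied inspection times. Under the same condition it is optimal in the worst case for every family of censoring intervals. That worst case is an explicit function of the sample size $n$ and a matching number $\tau$: it has order $n^\tau$ if $\tau$ is finite and equals $2^n$ otherwise. For fixed finite $\tau$, Bayes estimates take polynomially many arithmetic operations, given the scalar transforms of the right-censored theory.

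*Key words and phrases:* Bayesian nonparametrics, Completely random measures, Current status data, Interval censoring, Markov additive processes, Matching number, Posterior distribution.

## 1. Introduction

Completely random measures (CRMs) are useful in survival analysis because they survive Bayesian updating. Doksum (1974) introduced the neutral to the right (NTR) priors, under which

$$S(t)=\exp\{-\mu(0,t]\}\tag{1.1}$$

for a CRM $\mu$. The posterior has the same form when the data are right-censored (Ferguson and Phadia (1979), Hjort (1990)). Epifani and Lijoi (2009, Proposition 7) proved this for two samples governed by a dependent pair $(\mu_1,\mu_2)$. Their posterior is an exponentially tilted vector of CRMs plus independent jumps at the exact observations. Riva-Palacio and Leisen (2018) extended the result to $d$ samples. Later work covers covariates (Riva-Palacio, Leisen and Griffin (2022)), restricted means (Riva-Palacio, Lijoi and Leisen (2024)) and infinitely divisible priors (Brück (2025)).

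The theorem of Epifani and Lijoi does not apply when a lifetime is only known to lie in a bounded interval $(a,b]$. The likelihood then contains the factor $1-e^{-\mu_i(a,b]}$, which couples the increments on the two sides of each point of $(a,b)$. One can expand these factors, or impute the missing lifetimes and record which units are alive. With $n$ such observations, either device produces up to $2^n$ terms or states.

This paper extends the posterior characterization to such data and determines when the exponential growth can be avoided.

(i) The posterior keeps the form found by Epifani and Lijoi, conditionally on an explicit finite Markov chain (Proposition 3). The Lévy intensity need not have a density.

(ii) For non-degenerate priors, we bound from below the number of states of any hidden-state representation. The chain meets the bound for current status and doubly censored data with a common entry time, and for untied inspection times (Proposition 4).

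(iii) For the same priors and any family of censoring intervals, we find the exact worst-case number of states, and the chain attains it (Proposition 5). It has order $n^\tau$ when a certain matching number $\tau$ is finite, and it is $2^n$ otherwise.

(iv) Approximation halves the exponent. This is proved at a fixed time, in mean total variation, for pure inspection studies with delayed entry and priors whose increments have densities (Proposition 6).

The closest earlier work on such data concerns one sample. For the Dirichlet process, Antoniak (1974) identified the posterior given quantal responses as a mixture, and Bhattacharya (1981) described its mixing parameters through Markov chains. Doss (1994) gave a simulation method, and Zhou (2004) an explicit Bayes estimator for doubly and interval-censored data. Ammann (1984) obtained posterior Laplace transforms from quantal responses when the hazard has independent increments. We use the known fact that the risk set of an NTR sample is Markov; see Gnedin and Pitman (2005) and Dempsey and McCullagh (2017). To our knowledge, the reduced chain for general censoring patterns and the results on its size are new.

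Section 2 sets out the model and Section 3 constructs the state space. Section 4 gives the posterior, Section 5 studies the number of states, and Section 6 treats estimation. Section 7 records the limits of the results. The proofs are in the Appendix.

## 2. Some preliminaries

Let $\mathbb X=[0,\infty)^d\setminus\{0\}$. Put $\mu=(\mu_1,\dots,\mu_d)=\sum x\,\delta_s$, where $(s,x)$ runs over a Poisson process on $(0,\infty)\times\mathbb X$ with intensity $\nu_s(dx)\gamma(ds)$. The measure $\gamma$ is diffuse and finite on bounded sets. The function $s\mapsto\int(1\wedge\|x\|)\nu_s(dx)$ is finite, and $\gamma$-integrable on bounded sets. Every vector of CRMs without drift or fixed atoms can be written in this way. We suppose that $\mu_i(0,\infty)=\infty$ almost surely and set $S_i(t)=e^{-\mu_i(0,t]}$.

For measurable $f:(0,\infty)\to[0,\infty)^d$, write $\mu(f)=\sum_i\int f_i\,d\mu_i$. Then

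$$\mathrm E\,e^{-\mu(f)}=\exp\Big\{-\int\psi_s(f(s))\,\gamma(ds)\Big\},\qquad \psi_s(\lambda)=\int(1-e^{-\lambda\cdot x})\,\nu_s(dx).\tag{2.1}$$

There are $n$ units. Unit $j$ belongs to group $g_j$ and enters the study alive at time $e_j\ge0$. Given $\mu$, the lifetimes are independent, with

$$\mathbb P[Y_j>t\mid\mu]=\exp\{-\mu_{g_j}(e_j,t]\},\qquad t\ge e_j.\tag{2.2}$$

Each unit has a *plan*. This is a partition of $(e_j,\infty)$ into finitely many intervals $(a,b]$ and a last interval $(c,\infty)$, each declared *watched* or *blind*. If $Y_j$ falls in a watched interval, its value is recorded. Otherwise only the interval is recorded. Plans and entry times are fixed. This scheme covers right, left, double and current status censoring, as well as repeated inspections.

The data $\boldsymbol D$ thus consist of exact values, right-censored values, and *interval-censored* values $Y_j\in(a_j,b_j]$ with $b_j<\infty$. We call $(a_j,b_j]$ the *window* of unit $j$. Let $T_j=Y_j$ for an exact observation, and otherwise let $T_j$ be the left endpoint of the recorded interval. Let $n_i(s)$ be the number of exact observations in group $i$ equal to $s$, and define

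$$r_i(s)=\#\{j:g_j=i,\ e_j<s\le T_j\}-n_i(s),$$

$$\rho_s(dx)=e^{-r(s)\cdot x}\prod_{i=1}^d(1-e^{-x_i})^{n_i(s)}\,\nu_s(dx).\tag{2.3}$$

The measure $\rho_s$ is finite when $s$ is an exact observation. Finally, fix a grid $0=t_0<\dots<t_K$ containing all the $e_j$, $T_j$ and $b_j$, and set $I_k=(t_{k-1},t_k]$.

## 3. Censoring graphs

Consider units of one group. Those whose windows begin together have exchangeable histories, and those whose windows end together face the same deadline. In either case it is enough to know how many are alive. We now combine these two reductions.

Give each interval-censored unit a *left label* $j^-=(g_j,a_j,-)$ and a *right label* $j^+=(g_j,b_j,+)$.

**Definition 1.** The *censoring graph* $G_t$ is the bipartite multigraph with one edge from $j^-$ to $j^+$ for each unit such that $a_j<t<b_j$. An *assignment* gives each edge to one of its two ends. The units given to the label $v$ form the *bundle* of $v$, whose size is denoted by $m_v$. Set

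$$U(t)=\min_{\text{assignments}}\ \prod_v(1+m_v).\tag{3.1}$$

The graph is constant on the interior of $I_k$. Its edges there are the units with $I_k\subset(a_j,b_j]$, which we call *open* in $I_k$.

Assignments in successive cells must be compatible. A unit can be moved from a left bundle to a right bundle by sampling without replacement. The reverse move is unavailable, because the members of a right bundle need not be exchangeable. This restriction turns out to cost nothing.

**Proposition 1.** *One can choose assignments attaining (3.1) on the interiors of $I_1,\dots,I_K$ such that no unit passes from a right bundle to a left bundle.*

Fix such assignments. Let $m_{k,v}$ be the bundle sizes in $I_k$ and put

$$E_k=\prod_v\{0,1,\dots,m_{k,v}\}.$$

The sets $E_0$ and $E_{K+1}$ consist of the zero vector. The *count* $z_v$ of a state $z\in E_k$ represents the number of living members of bundle $v$. Write $g(v)$ for the group of $v$, and $\bar z$ for the vector of group totals $\bar z_i=\sum_{g(v)=i}z_v$.

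For $x\in[0,\infty)^d$, let $D_k(x)$ be the binomial thinning matrix on $E_k$. Its entries are

$$D_k(x;z,z')=\prod_v\binom{z_v}{z'_v}e^{-z'_vx_{g(v)}}(1-e^{-x_{g(v)}})^{z_v-z'_v}\tag{3.2}$$

if $z'\le z$, and zero otherwise. For $0\le k\le K$, let $B_k$ be the substochastic matrix from $E_k$ to $E_{k+1}$ defined by the following three stages.

(a) Consider the units that lie in a left bundle in $I_k$ but not in $I_{k+1}$. Transfer them, one at a time in a fixed order, to the bundles of their right labels. If the left bundle currently has size $m$ and count $z_v$, then with probability $z_v/m$ its count falls by one and the count of the right bundle rises by one. Otherwise the counts do not change.

(b) If a right bundle with endpoint $t_k$ has a positive count, the state is *killed*. Otherwise these bundles are discarded.

(c) Each unit with $a_j=t_k$ joins its bundle for $I_{k+1}$, raising the size and the count by one.

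**Proposition 2.** *For every vector $\mu$ of measures that are finite on bounded sets,*

$$w(\mu):=\prod_{j\text{ interval-censored}}\big(1-e^{-\mu_{g_j}(a_j,b_j]}\big)=B_0\,D_1(\mu(I_1))\,B_1\cdots D_K(\mu(I_K))\,B_K.\tag{3.3}$$

## 4. Posterior analysis

For $s\in I_k$, put

$$q_s(z,z')=\int D_k(x;z,z')\,\rho_s(dx).\tag{4.1}$$

This is finite if $z'\ne z$ or if $s$ is an exact observation. Define a Markov chain $Z^0$, with killing, as follows. It starts in $E_1$ according to $B_0$. Then, for $k=1,\dots,K$:

- On $(t_{k-1},t_k)$ it moves from $z$ to $z'\neq z$ at rate $q_s(z,z')\gamma(ds)$.
- If $t_k$ is an exact observation, it makes one move at $t_k$, from $z$ to $z'$ with probability $q_{t_k}(z,z')/\rho_{t_k}(\mathbb X)$. Here $z'=z$ is allowed.
- It then passes to $E_{k+1}$, or is killed, according to $B_k$.

Only transitions of the first two kinds are called *moves*. We record a move as a triple $(s,z,z')$.

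Call the data *admissible* if $\rho_y(\mathbb X)>0$ at each exact observation $y$ and $Z^0$ has a positive probability of never being killed. In that case, let $Z$ be $Z^0$ conditioned on never being killed.

**Proposition 3.** *In the model of Section 2, the data are almost surely admissible. A version $\Pi_{\boldsymbol D}$ of the posterior distribution of $\mu$ is the law of*

$$\mu^*+\sum_{\text{moves }(s,z,z')\text{ of }Z}J_s\,\delta_s,\tag{4.2}$$

*where, conditionally on $Z$ and its moves:*

(i) *$\mu^*$ is a vector of CRMs with Lévy intensity $e^{-(r(s)+\bar Z_s)\cdot x}\,\nu_s(dx)\gamma(ds)$;*

(ii) *the jump $J_s$ attached to the move $(s,z,z')$ has law proportional to*

$$\prod_{i=1}^d e^{-(r_i(s)+\bar z'_i)x_i}\,(1-e^{-x_i})^{n_i(s)+\bar z_i-\bar z'_i}\ \nu_s(dx);\tag{4.3}$$

(iii) *$\mu^*$ and the jumps are mutually independent.*

*Moreover, $Z$ is a Markov chain. At each $t$ outside the grid its state space has $U(t)$ elements, and the restrictions of (4.2) to $(0,t]$ and $(t,\infty)$ are independent given $Z_t$.*

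If no observation is interval-censored, every $E_k$ is a singleton and the only moves occur at the exact observations. With all entry times zero, Proposition 3 then reduces to Proposition 7 of Epifani and Lijoi (2009) for $d=2$, and to Theorem 1 of Riva-Palacio and Leisen (2018) for general $d$.

In general the posterior is Markov additive in the sense of Çinlar (1972). The conditioning is an ordinary Doob transform. If $h_s(z)$ is the probability that $Z^0$ escapes killing from state $z$ at time $s$, the rates of $Z$ are $q_s(z,z')h_s(z')/h_s(z)$ on the states with $h_s(z)>0$.

## 5. The number of hidden states

A different construction might use fewer states, or states that are not counts of survivors. The next definition allows for all such constructions.

**Definition 2.** The *memory at time $t$* of a law for $\mu$ is the least $N$ such that the law is a mixture of $N$ laws, under each of which the restrictions of $\mu$ to $(0,t]$ and $(t,\infty)$ are independent. The memory of $\Pi_{\boldsymbol D}$ is denoted by $N(t)$.

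Any variable that makes the past and the future of $\mu$ conditionally independent under $\Pi_{\boldsymbol D}$ takes at least $N(t)$ values. Lower bounds need some non-degeneracy of the prior, and we use two conditions. Each is required for every bounded interval $I$ of positive length.

**(A)** No non-zero polynomial vanishes almost surely at $(e^{-\mu_1(I)},\dots,e^{-\mu_d(I)})$.

**(B)** The vector $\mu(I)$ has a Lebesgue density on $\mathbb R^d$.

Condition (B) implies (A). It holds if each Lévy measure $\int_I\nu_s(\cdot)\gamma(ds)$ is infinite and absolutely continuous (Sato (1999), Theorem 27.7). Condition (A) holds whenever each of these measures has a non-zero absolutely continuous part, since the law of $\mu(I)$ then has one too. In particular, (A) covers the homogeneous models of Epifani and Lijoi with a Lévy density and a strictly increasing time scale.

A *star* is a non-empty set of edges with a common end. Let $L(t)$ be the maximum of $\prod_l(1+|\mathcal S_l|)$ over families of stars $\mathcal S_l$ in $G_t$ with disjoint vertex sets.

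**Proposition 4.** *Assume* (A). *For all admissible data and every $t>0$,*

$$L(t)\le N(t)\le U(t).$$

*If each connected component of $G_t$ is a star, the three numbers are equal.*

The components are stars whenever, within each group, windows with the same right endpoint coincide. This includes all samples with untied inspection times. It also includes all doubly censored and current status samples with entry at time zero, with or without ties. For the latter,

$$N(t)=U(t)=\prod_{i=1}^d\{1+\ell_i(t)\},\tag{5.1}$$

where $\ell_i(t)$ is the number of left-censored units of group $i$ with $b_j>t$.

A *design* is a non-empty set $\mathcal A$ of triples $(i,a,b)$, listing the windows that may occur in each group. Consider sets of triples in $\mathcal A$ with $a<t<b$, no two of which share a label. Let $\tau_t(\mathcal A)$ be the supremum of their sizes, and let $\tau(\mathcal A)=\sup_t\tau_t(\mathcal A)$.

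**Proposition 5.** *Assume* (A), *and let $\mathcal A$ be any design. Put $\tau=\min\{\tau(\mathcal A),n\}$ and write $n=m\tau+p$ with $0\le p<\tau$. Then*

$$\max N(t)=\max U(t)=(m+2)^p(m+1)^{\tau-p}.\tag{5.2}$$

*Both maxima run over $t>0$ and over admissible data on $n$ units with windows in $\mathcal A$.*

The right side is asymptotic to $(n/\tau)^\tau$ if $\tau(\mathcal A)<\infty$, and it equals $2^n$ otherwise. No design has an intermediate rate of growth. For a finite design the order in (5.2) is also the usual one: if every window occurs at least $cn$ times, Proposition 4 gives $N(t)\ge(1+cn)^{\tau_t(\mathcal A)}$.

**Example 1.** (*Missed visits*). Visits are scheduled at $0=s_0<\dots<s_p$, and a unit may miss at most $h$ consecutive visits, where $p\ge2h+1$. The windows are $(s_k,s_l]$ with $l-k\le h+1$. At any time, at most $h+1$ left labels per group are involved. The windows $(s_k,s_{k+h+1}]$, $0\le k\le h$, attain this number. Hence $\tau(\mathcal A)=d(h+1)$. Keeping one count per window would give the exponent $d(h+1)(h+2)/2$ instead.

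We now allow an approximation error. An *inspection study in $\mathcal A$* has arbitrary entry times and no watched intervals, and every bounded interval of every plan belongs to $\mathcal A$ for the group concerned. Let $N_\varepsilon(n,t)$ be the least $N$ with the following property. For every such study with at most $n$ units, there are laws $\Pi'_{\boldsymbol D}$ with memory at most $N$ at $t$ such that

$$\mathrm E\,\|\Pi_{\boldsymbol D}-\Pi'_{\boldsymbol D}\|\le\varepsilon.$$

Here $\|P-P'\|=\sup_F|P(F)-P'(F)|$, and the expectation refers to the marginal law of the data.

**Proposition 6.** *Assume* (B). *Fix $t>0$ and $\varepsilon\in(0,1)$, and suppose that $\tau=\tau_t(\mathcal A)$ is finite and positive. There is $c>0$, not depending on $n$, such that*

$$c\,n^{\tau/2}\le N_\varepsilon(n,t)\le\big\lceil\pi\sqrt n/(2\varepsilon)\big\rceil^{\tau}\qquad(n\ge1).$$

*If $\tau_t(\mathcal A)=\infty$, then $N_\varepsilon(n,t)$ grows faster than every power of $n$.*

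## 6. Estimation of the survival functions

Define the scalar transforms

$$\Lambda_k(\lambda)=\exp\Big\{-\int_{I_k}\big[\psi_s(r(s)+\lambda)-\psi_s(r(s))\big]\gamma(ds)\Big\}\ \frac{\int e^{-\lambda\cdot x}\rho_{t_k}(dx)}{\rho_{t_k}(\mathbb X)}.$$

The last factor is omitted unless $t_k$ is an exact observation. These are the quantities already needed for right-censored data. Let $\Phi_k$ be the matrix on $E_k$ with entries $\Phi_k(z,l)=\prod_v\binom{z_v}{l_v}$. Its inverse has entries $\prod_v(-1)^{z_v-l_v}\binom{z_v}{l_v}$. Put

$$M_k(\lambda)=\Phi_k\,\operatorname{diag}\big(\Lambda_k(\lambda+\bar l):l\in E_k\big)\,\Phi_k^{-1}.$$

**Corollary 1.** *Let $s_1,\dots,s_d>0$ and $\lambda_1,\dots,\lambda_d\ge0$. Use the smallest grid that also contains the $s_i$, and let $f_k$ have coordinates $\lambda_i\mathbb 1\{t_k\le s_i\}$. For admissible data,*

$$\mathrm E\Big[\prod_{i=1}^dS_i(s_i)^{\lambda_i}\,\Big|\,\boldsymbol D\Big]=\frac{B_0M_1(f_1)B_1\cdots M_K(f_K)B_K}{B_0M_1(0)B_1\cdots M_K(0)B_K}.\tag{6.1}$$

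*Fix $d$ and let $U=\max_k|E_k|$. Given the assignments and the $O(nU)$ values of the $\Lambda_k$ involved, (6.1) takes $O(n^2U+nU^2)$ arithmetic operations. For doubly censored or current status data with entry at zero, $O(n^{d+2})$ operations suffice.*

Formula (6.1) gives the posterior means, variances and correlations of the survival functions.

**Example 2.** (*Stable margins and a Clayton copula*). Epifani and Lijoi illustrate their model with $\gamma$ equal to Lebesgue measure and

$$\nu_s(dx)=\frac{A(1+\alpha)}{\Gamma(1-\alpha)}(x_1+x_2)^{-\alpha-2}dx,\qquad \psi_s(\lambda)=\frac A\alpha\,\frac{\lambda_2^{\alpha+1}-\lambda_1^{\alpha+1}}{\lambda_2-\lambda_1},$$

where $A>0$, $0<\alpha<1$, and $\psi_s$ is extended to the diagonal by continuity. Condition (B) holds. Every $\Lambda_k$ is explicit, because at an exact observation $y$ the binomial theorem gives

$$\int e^{-\lambda\cdot x}\rho_y(dx)=-\sum_{0\le l\le n(y)}(-1)^{l_1+l_2}\binom{n_1(y)}{l_1}\binom{n_2(y)}{l_2}\psi_y(r(y)+\lambda+l).$$

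Take two doubly censored samples entering at zero, each with 100 left-censored values at distinct times. Expanding the likelihood gives $2^{200}$ terms. Formula (6.1) uses at most $101^2$ states, and by (5.1) this many are necessary at small $t$.

## 7. Concluding remarks

The chain of Proposition 3 is not minimal for every pattern of ties. Take four units of one group whose windows join two left labels to two right labels in all possible ways. Then $L(t)=4$ and $U(t)=9$. In the notation of Section A4, set $x=1/u-1$ at left labels and $y=1-u$ at right labels. Up to a positive factor depending on the past, the likelihood factor $w$ equals

$$\prod_{a=1}^2\{x_a^2+x_a(y_1+y_2)+y_1y_2\}.$$

Collecting terms gives six non-negative products, so $N(t)\le6$. We do not have a formula for $N(t)$ on an arbitrary graph.

Proposition 6 concerns one time point. It does not construct a chain of size $n^{\tau/2}$ that works at all times. The operation counts of Corollary 1 refer to exact arithmetic, and the alternating signs in $\Phi_k^{-1}$ may call for extended precision in practice.

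## Appendix

**A1. Proof of Proposition 1.** We use the lattice argument of Topkis (1978). Let $R$ be a set of interval-censored units, regarded as those given to their right labels. Define

$$\varphi_v(R)=\begin{cases}\log(1+\#\{j\notin R:j^-=v\}),&v\text{ a left label},\\ \log(1+\#\{j\in R:j^+=v\}),&v\text{ a right label}.\end{cases}$$

By concavity of the logarithm, each $\varphi_v$ is submodular:

$$\varphi_v(R\cup R')+\varphi_v(R\cap R')\le\varphi_v(R)+\varphi_v(R').$$

It is non-increasing in $R$ for a left label and non-decreasing for a right label. Let $F_k$ be the sum of the $\varphi_v$ over left labels with $a\le t_{k-1}$ and right labels with $b\ge t_k$.

A unit that is not open in $I_k$ has $a_j\ge t_k$ or $b_j\le t_{k-1}$. Exactly one of its labels appears in $F_k$, and any minimizer of $F_k$ gives the unit to the other label. Hence every minimizer of $F_k$ restricts to an optimal assignment of the open units.

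The difference $F_{k+1}-F_k$ is a sum of left terms minus a sum of right terms, so it is non-increasing in $R$. If $R$ minimizes $F_k$ and $R'$ minimizes $F_{k+1}$, then

$$F_{k+1}(R\cup R')-F_{k+1}(R')\le F_k(R\cup R')-F_k(R')\le F_k(R)-F_k(R\cap R')\le0.$$

Thus $R\cup R'$ minimizes $F_{k+1}$. By induction there are minimizers $R_1\subset\dots\subset R_K$. $\square$

**A2. Proof of Proposition 2.** Fix $\mu$ and give the interval-censored units independent auxiliary histories. Unit $j$ is alive at $a_j$. If it is alive at the start of a cell $I_k$ in which it is open, it survives that cell with probability $e^{-\mu_{g_j}(I_k)}$. The probability that every unit is dead at the end of its window is $w(\mu)$.

Carry the units through the cells and through stages (a)–(c). Let each count be the actual number of living members of its bundle, and declare killing when a unit is found alive in stage (b). We check, step by step, that the law of the counts on the event of no killing evolves by the stated matrices.

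Across $I_k$ the counts undergo independent binomial thinnings, which gives $D_k(\mu(I_k))$. Stages (b) and (c) are deterministic functions of the counts.

Consider a transfer in stage (a) from a left bundle $v$ of current size $m$. Its members have the same group and starting time, so their statuses are independent and identically distributed. They are also independent of the histories of all other units, and those histories determine the other counts and any earlier killing. Given the counts and no killing, the transferred unit is therefore alive with probability $z_v/m$.

So the right side of (3.3) is the probability of no killing, which is $w(\mu)$. $\square$

**A3. Proof of Proposition 3.** We first isolate the part of the likelihood that is covered by the right-censored theory. The Poisson calculus in this step is standard and follows James (2006).

When $\rho_y(\mathbb X)>0$ at each exact observation $y$, define a law $P_0$ as follows. Take a vector of CRMs with intensity $e^{-r(s)\cdot x}\nu_s(dx)\gamma(ds)$, and add an independent jump with law $\rho_y/\rho_y(\mathbb X)$ at each distinct exact observation $y$. Write $\mathrm E_0$ for expectation under $P_0$.

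**Lemma A.1.** *For almost all data, $P_0$ is defined, $\mathrm E_0w>0$, and the posterior is $w(\mu)P_0(d\mu)/\mathrm E_0w$.*

*Proof.* Fix the interval of each plan that contains the lifetime, together with the ordering and ties of the exact observations. There are finitely many such patterns. Let $\mathcal Y$ be the set of vectors $y=(y_1<\dots<y_p)$ of distinct exact values compatible with the pattern.

Since $\mu$ is purely atomic, so is the conditional law of $Y_j$. Its mass at $s>e_j$ is $e^{-\mu_{g_j}(e_j,s)}(1-e^{-\mu_{g_j}\{s\}})$. Given $\mu$, the probability of the pattern with values $y$ is therefore

$$e^{-\mu(r)}\,w(\mu)\prod_{l=1}^p\prod_{i=1}^d\big(1-e^{-\mu_i\{y_l\}}\big)^{n_i(y_l)},$$

where $r$ depends on $y$.

The multivariate Mecke equation (Last and Penrose (2018), Theorem 4.4) states that, for a Poisson process $\eta$ with $\sigma$-finite intensity $\beta$ and measurable $g\ge0$,

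$$\mathrm E\sum_{\xi_1,\dots,\xi_p\in\eta\text{ distinct}}g(\xi,\eta)=\int\mathrm E\,g\Big(\xi,\eta+\sum_l\delta_{\xi_l}\Big)\beta^p(d\xi).$$

Almost surely $\mu$ has no atom at a given point, and distinct Poisson points have distinct times. For measurable $\phi,H\ge0$, it follows that $\mathrm E[\phi(y)H(\mu);\text{pattern}]$ equals

$$\int_{\mathcal Y}\phi(y)\int_{\mathbb X^p}\mathrm E\Big[e^{-\mu(r)}(Hw)\Big(\mu+\sum_lx^{(l)}\delta_{y_l}\Big)\Big]\prod_l\rho_{y_l}(dx^{(l)})\ \gamma^p(dy).$$

By (2.1), weighting the prior by $e^{-\mu(r)}$ and normalizing multiplies its intensity by $e^{-r(s)\cdot x}$. The last display is thus

$$\int_{\mathcal Y}\phi(y)\,c(y)\,\mathrm E_0[Hw]\,\gamma^p(dy),\qquad c(y)=e^{-\int\psi_s(r(s))\gamma(ds)}\prod_l\rho_{y_l}(\mathbb X),$$

with integrand zero where $c(y)=0$. Taking $H=1$ shows that the data have density $c(y)\mathrm E_0w$, which is almost surely positive at the observed data. Division proves the lemma. $\square$

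Let $\tilde\mu$ be the random measure (4.2) built from $Z^0$ instead of $Z$. Let $f\ge0$ be bounded and measurable, with bounded support. We shall prove that

$$\mathrm E_0\big[e^{-\mu(f)}w(\mu)\big]=\mathrm E\big[e^{-\tilde\mu(f)};\ Z^0\text{ is never killed}\big].\tag{A.1}$$

Adding a last grid point does not alter the construction, so we may suppose that $f$ vanishes after $t_K$.

The factorial moments of the binomial law give

$$D_k(x)=\Phi_k\operatorname{diag}\big(e^{-\bar l\cdot x}:l\in E_k\big)\Phi_k^{-1}.\tag{A.2}$$

In particular $D_k(x+x')=D_k(x)D_k(x')$. For $s\in I=(t_{k-1},t_k)$, set

$$Q_s=\int\big\{e^{-f(s)\cdot x}D_k(x)-\mathrm{Id}\big\}\rho_s(dx).$$

The entries of the integrand are bounded by a constant times $1\wedge\|x\|$, so $Q_s$ is $\gamma$-integrable on $I$. All the $Q_s$ are diagonalized by $\Phi_k$. Applying the scalar Laplace functional to each diagonal entry yields

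$$\mathrm E_0\big[e^{-\mu(f\mathbb 1_I)}D_k(\mu(I))\big]=\exp\Big\{\int_IQ_s\,\gamma(ds)\Big\}.\tag{A.3}$$

Since the $Q_s$ commute and $\gamma$ is diffuse, $V(t)=\exp\int_{(t_{k-1},t]}Q_s\gamma(ds)$ solves $dV=VQ\,d\gamma$. Apply variation of constants about the diagonal part of $Q$ and iterate. The iteration terminates because each off-diagonal transition lowers a count. Hence the $(z,z')$ entry of (A.3) is

$$\sum_{p\ge0}\ \sum_{z^0,\dots,z^p}\ \int_{t_{k-1}<s_1<\dots<s_p<t_k}\exp\Big\{\int_IQ_s(z(s),z(s))\gamma(ds)\Big\}\prod_{l=1}^pQ_{s_l}(z^{l-1},z^l)\,\gamma(ds_l).\tag{A.4}$$

Here $z^0=z$, $z^p=z'$, successive states are distinct, and $z(\cdot)$ is the path that enters $z^l$ at $s_l$.

For $z'\ne z$, the measure $D_k(x;z,z')\rho_s(dx)$ has mass $q_s(z,z')$ and is proportional to (4.3). Therefore

$$Q_s(z,z')=q_s(z,z')\,\mathrm E\big[e^{-f(s)\cdot J_s}\mid\text{move }(s,z,z')\big].$$

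Since $D_k(x;z,z)=e^{-\bar z\cdot x}$ and $D_k(x)$ is stochastic,

$$Q_s(z,z)=-\sum_{z'\ne z}q_s(z,z')-\int(1-e^{-f(s)\cdot x})\,e^{-(r(s)+\bar z)\cdot x}\nu_s(dx).$$

So the integrand in (A.4) is the path density of $Z^0$ multiplied by the conditional Laplace functional of $\tilde\mu$ on $I$. The $(z,z')$ entry of (A.3) is thus the expectation of $e^{-\tilde\mu(f\mathbb 1_I)}$ on the event that the chain leaves $I$ in state $z'$, given that it enters in state $z$.

If $t_k$ is an exact observation, then for all $z,z'$,

$$\mathrm E_0\big[e^{-f(t_k)\cdot\mu\{t_k\}}D_k(\mu\{t_k\};z,z')\big]=\frac{q_{t_k}(z,z')}{\rho_{t_k}(\mathbb X)}\,\mathrm E\big[e^{-f(t_k)\cdot J_{t_k}}\mid\text{move }(t_k,z,z')\big].$$

This is the corresponding identity for the move at $t_k$. If $t_k$ is not an exact observation, then $\mu\{t_k\}=0$ under $P_0$ and there is no move.

Now insert (3.3) in the left side of (A.1). Independence of the increments under $P_0$ turns it into the ordered product of the matrices just computed and the $B_k$. By the Markov property of $Z^0$ and the conditional independence in (iii), this product is the right side of (A.1).

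Taking $f=0$ shows that $\mathrm E_0w$ is the probability of no killing. By Lemma A.1, the data are almost surely admissible. Dividing (A.1) by $\mathrm E_0w$ shows that (4.2) has the Laplace functional of $wP_0/\mathrm E_0w$, and hence that law.

Regard killing as entry into an absorbing state. Then $Z$ is a Markov chain conditioned on its terminal state, so it is Markov. Its state space has $U(t)$ elements by Proposition 1. Given the chain, the restrictions of (4.2) before and after $t$ are independent, and their laws depend only on the parts of the chain before and after $t$, respectively. These two parts are independent given $Z_t$, which proves the last assertion. $\square$

**A4. Proof of Proposition 4.** For a left label $v=(i,a,-)$ of $G_t$, put $u_v=e^{-\mu_i(a,t]}$. For a right label $v=(i,b,+)$, put $u_v=e^{-\mu_i(t,b]}$. Then

$$w=w^-w^+\mathcal K,\qquad\mathcal K=\prod_{j\in G_t}(1-u_{j^-}u_{j^+}),$$

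where $w^-$ collects the windows with $b_j\le t$ and $w^+$ those with $a_j\ge t$. The past and the future of $\mu$ at $t$ are independent under $P_0$.

*Upper bound.* Take an optimal assignment. Suppose the bundle of $v$ has $m$ edges, with other ends $v_1,\dots,v_m$, repetitions allowed. With $\sigma_p$ denoting the elementary symmetric polynomials,

$$\prod_{l=1}^m(1-u_vu_{v_l})=\sum_{p=0}^m u_v^p(1-u_v)^{m-p}\,\sigma_p(1-u_{v_1},\dots,1-u_{v_m}).$$

Hence $w$ is a sum of $U(t)$ products of a non-negative function of the past and a non-negative function of the future. Normalizing the non-null terms gives $N(t)\le U(t)$.

*Lower bound.* Bounding a number of hidden states by a rank is a classical device; see Gilbert (1959) and Cohen and Rothblum (1993). Regard $\mathcal K$ as a polynomial in formal variables. Let $\operatorname{rk}\mathcal K$ be the rank of its coefficient matrix, with rows indexed by monomials in the left variables and columns by monomials in the right variables. The next proof uses a monomial degeneration, a technique from algebraic complexity (Strassen (1987)).

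**Lemma A.2.** $\operatorname{rk}\mathcal K\ge L(t)$.

*Proof.* Let $\mathcal S_1,\dots,\mathcal S_p$ be stars with disjoint vertex sets $V_1,\dots,V_p$. Enlarge $\mathcal S_l$ to contain every edge with both ends in $V_l$. It remains a star because the graph is bipartite. Put $\omega(v)=l$ on $V_l$, and give the other vertices distinct integer weights larger than $p$.

For $\theta>0$, replace $u_v$ by $\theta^{\omega(v)}u_v$ at left labels and by $\theta^{-\omega(v)}u_v$ at right labels. This preserves the rank. Edge $j$ now contributes $1-\theta^{\Delta_j}u_{j^-}u_{j^+}$, where $\Delta_j=\omega(j^-)-\omega(j^+)$. Multiply this factor by $\theta^{-\Delta_j}$ whenever $\Delta_j<0$, and let $\theta\to0$. The limit is, up to sign, a monomial times

$$\prod_{l=1}^p\ \prod_{j\in\mathcal S_l}(1-u_{j^-}u_{j^+}).$$

Rank cannot increase in a limit of matrices of fixed size. It is unchanged on multiplication by a monomial, and it is multiplicative over factors with disjoint sets of variables.

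A star with centre $v$ and $m$ edges contributes $\sum_{k=0}^m(-u_v)^k\sigma_k(u_{v_1},\dots,u_{v_m})$. These $\sigma_k$ are non-zero and homogeneous of distinct degrees, so the rank is $m+1$. The lemma follows. $\square$

Add $t$ to the grid and put $\xi_{k,i}=e^{-\mu_i(I_k)}$. We claim that no non-zero polynomial in the $\xi_{k,i}$ vanishes $P_0$-almost surely.

Under the prior, a polynomial that vanishes almost surely vanishes on the product of the supports of the independent vectors $\xi_1,\dots,\xi_K$. Applying (A) to one vector at a time shows that it is zero. Weighting by $e^{-\mu(r)}$ preserves null sets. Given the independent fixed jumps, their only effect is to multiply each variable by a positive constant. This proves the claim.

Write $\mathcal K=\sum_{l=1}^R\alpha_l\beta_l$, where $R=\operatorname{rk}\mathcal K$, the $\alpha_l$ are linearly independent polynomials in the left variables, and the $\beta_l$ are linearly independent polynomials in the right variables. Distinct monomials in the $u_v$ are distinct monomials in the $\xi_{k,i}$, because the indicators of the intervals $(a,t]$ and $(t,b]$ are linearly independent. Also, $w^-$ and $w^+$ are non-zero polynomials in the $\xi_{k,i}$. By the claim, the families $(w^-\alpha_l)$ and $(w^+\beta_l)$ are each linearly independent in $L^1(P_0)$.

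For bounded functions $\phi$ of the past and $\chi$ of the future,

$$\int\phi\chi\,d\Pi_{\boldsymbol D}=\frac1{\mathrm E_0w}\sum_{l=1}^R\mathrm E_0[\phi\, w^-\alpha_l]\ \mathrm E_0[\chi\, w^+\beta_l].$$

This bilinear form has rank $R$. A mixture of $N$ product laws gives a form of rank at most $N$. Hence $N(t)\ge R\ge L(t)$.

If all components are stars, assigning each edge to the centre of its component gives $U(t)\le L(t)$. $\square$

**A5. Proof of Proposition 5.** The right side of (5.2) is the maximum of $\prod_{l=1}^\tau(1+m_l)$ over non-negative integers with sum at most $n$. Indeed, if two of the $m_l$ differ by at least two, moving one unit from the larger to the smaller increases the product.

König's theorem states that, in a finite bipartite graph, the largest size of a matching equals the smallest number of vertices meeting all edges (Lovász and Plummer (1986), Theorem 1.1.1). So at most $\tau$ vertices meet all edges of $G_t$. Assigning every edge to one of them bounds $U(t)$ by the right side of (5.2).

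Conversely, choose $t$ and $\tau$ triples in $\mathcal A$ with $a<t<b$ and no common labels. Take data in which $p$ of these windows occur $m+1$ times and the others $m$ times. There are no exact observations, and $\mathrm E_0w>0$ by the claim in Section A4, so the data are admissible. The components of $G_t$ are stars, and Proposition 4 gives equality. $\square$

**A6. Proof of Proposition 6.**

*Upper bound.* Given $\mu$, generate the data from independent survival indicators, one for each bounded interval of each plan. A unit's record is its first interval with indicator zero, or its unbounded interval if there is none.

Each plan has at most one bounded interval with $t$ in its interior. Write the indicator of that interval as a product of two independent indicators with means $u_v$ and $u_{v'}$, where $v$ and $v'$ are its labels. By König's theorem, a set $V$ of at most $\tau$ labels contains a label of every such interval.

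Let $M=\lceil\pi\sqrt n/(2\varepsilon)\rceil$. For $v\in V$, write $u_v=\sin^2\theta_v$ with $\theta_v\in[0,\pi/2]$. Divide $[0,\pi/2]$ into $M$ equal parts, round $\theta_v$ to the midpoint $\tilde\theta_v$ of its part, and set $\tilde u_v=\sin^2\tilde\theta_v$. Define a modified model with the same prior. For each unit with an interval across $t$, choose one of its labels $v\in V$ and replace the mean $u_v$ by $\tilde u_v$.

At most $n$ Bernoulli laws change. Each pair of old and new laws has Hellinger affinity $\cos(\theta_v-\tilde\theta_v)\ge\cos(\pi/(4M))$. Total variation is at most $\sqrt{1-a^2}$ for laws with affinity $a$. So the two joint laws of $(\mu,\boldsymbol D)$ differ by at most

$$\sqrt{1-\cos^{2n}(\pi/(4M))}\le\frac{\pi\sqrt n}{4M}\le\frac\varepsilon2.$$

The marginal laws of $\boldsymbol D$ differ by no more. Let $\Pi'_{\boldsymbol D}$ be the modified posterior, taken to be the prior at data of modified probability zero. The triangle inequality gives $\mathrm E\|\Pi_{\boldsymbol D}-\Pi'_{\boldsymbol D}\|\le\varepsilon$.

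The vector $(\tilde u_v)_{v\in V}$ has at most $M^\tau$ values. The event that it takes a given value is the intersection of a past event and a future event. On that event, each factor of the modified likelihood depends only on the past or only on the future. Hence $\Pi'_{\boldsymbol D}$ has memory at most $M^\tau$.

*Lower bound.* It suffices to treat $n\ge\tau$. Choose triples $(i_l,a_l,b_l)\in\mathcal A$, $1\le l\le\tau$, with $a_l<t<b_l$ and no common labels. For each $l$, let $m=\lfloor n/\tau\rfloor$ units of group $i_l$ enter at $a_l$ and be inspected once, at $b_l$. Put

$$X_l=\mu_{i_l}(a_l,t],\qquad X'_l=\mu_{i_l}(t,b_l],\qquad W=X+X'.$$

Since the labels are distinct, $X$ and $X'$ are surjective linear images of vectors of independent increments. By (B), they have densities on $\mathbb R^\tau$. They are also independent, so $X$ has a conditional density $g(\cdot\mid W)$. The data are independent of $X$ given $W$.

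Let $\eta=(1-\varepsilon)/4$ and $\kappa=\eta/3^\tau$. Choose $C_1$ and $C_2$ with

$$\mathbb P[\max_lW_l>C_1]\le\eta/2,\qquad\mathbb P[g(X\mid W)>C_2]\le\eta.$$

Let $\hat p_l$ be the observed proportion of survivors for triple $l$, and put $\hat W_l=-\log\max(\hat p_l,e^{-C_1})$. On $\{W_l\le C_1\}$ we have $|\hat W_l-W_l|\le e^{C_1}|\hat p_l-e^{-W_l}|$. Chebyshev's inequality gives a constant $C_3$, independent of $m$, such that

$$\mathbb P[\|\hat W-W\|_\infty>\delta]\le\eta,\qquad\delta=C_3/\sqrt m.$$

Suppose that laws $\Pi'_{\boldsymbol D}$, each a mixture of at most $N$ product laws, achieve mean error at most $\varepsilon$. Partition $\mathbb R^\tau$ into half-open cubes of side $\delta$. Let $H_{\boldsymbol D}$ be the union of the cubes in which $X$ falls with probability greater than $\kappa$ under some component of $\Pi'_{\boldsymbol D}$. Its volume is at most $N\delta^\tau/\kappa$. Consider the event

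$$F_{\boldsymbol D}=\{\|X+X'-\hat W\|_\infty\le\delta,\ X\notin H_{\boldsymbol D}\}.$$

Under each component, $X$ and $X'$ are independent. Given $X'$, the event confines $X$ to at most $3^\tau$ cubes, each of probability at most $\kappa$. Hence $\Pi'_{\boldsymbol D}(F_{\boldsymbol D})\le\eta$.

In the original model, conditioning on $(W,\boldsymbol D)$ gives

$$\mathbb P[X\in H_{\boldsymbol D}]\le\eta+C_2N\delta^\tau/\kappa.$$

Therefore

$$\varepsilon\ge\mathrm E\big[\Pi_{\boldsymbol D}(F_{\boldsymbol D})-\Pi'_{\boldsymbol D}(F_{\boldsymbol D})\big]\ge1-3\eta-C_2N\delta^\tau/\kappa.$$

It follows that $N\ge\eta\kappa\,m^{\tau/2}/(C_2C_3^\tau)$, as required. If $\tau_t(\mathcal A)=\infty$, the same argument applies with every finite $\tau$. $\square$

**A7. Proof of Corollary 1.** By the definition of $P_0$, $\Lambda_k(\lambda)=\mathrm E_0e^{-\lambda\cdot\mu(I_k)}$. Equation (A.2) then gives

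$$M_k(\lambda)=\mathrm E_0\big[e^{-\lambda\cdot\mu(I_k)}D_k(\mu(I_k))\big].$$

Formula (6.1) follows from (3.3), the identity $\Pi_{\boldsymbol D}=wP_0/\mathrm E_0w$, and independence of the increments under $P_0$.

We have $K\le3n+d$. Evaluate both products from left to right, as row vectors. The matrices $\Phi_k^{\pm1}$ are Kronecker products of matrices of orders $1+m_{k,v}$, taken over the non-empty bundles. These orders sum to at most $2n$, so applying $M_k$ one coordinate at a time costs $O(nU)$ operations.

To apply $B_k$, perform the transfers one by one, and discard at once any state in which a bundle ending at $t_k$ has a positive count. During the transfers, the left bundles are no larger than in $I_k$, and the remaining right bundles are no larger than in $I_{k+1}$. So there are at most $U^2$ intermediate states, each with at most two successors. There are at most $n$ transfers in all. The total cost is $O(n^2U+nU^2)$.

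For doubly censored or current status data with entry at zero, it is optimal to give every open unit to its left label. A unit is then transferred only when its window ends, so there are at most $U$ intermediate states. The cost is $O(n^2U)$, and $U\le(1+n/d)^d$. $\square$

## References

Ammann, L.P. (1984). Bayesian nonparametric inference for quantal response data. *Ann. Statist.* **12**, 636–645.

Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2**, 1152–1174.

Bhattacharya, P.K. (1981). Posterior distribution of a Dirichlet process from quantal response data. *Ann. Statist.* **9**, 803–811.

Brück, F. (2025). Infinitely divisible priors for multivariate survival functions. arXiv:2502.09162.

Çinlar, E. (1972). Markov additive processes. I. *Z. Wahrsch. Verw. Gebiete* **24**, 85–93.

Cohen, J.E. and Rothblum, U.G. (1993). Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.* **190**, 149–168.

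Dempsey, W. and McCullagh, P. (2017). Exchangeable Markov survival processes and weak continuity of predictive distributions. *Electron. J. Statist.* **11**, 5406–5451.

Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2**, 183–201.

Doss, H. (1994). Bayesian nonparametric estimation for incomplete data via successive substitution sampling. *Ann. Statist.* **22**, 1763–1786.

Epifani, I. and Lijoi, A. (2009). Nonparametric priors for vectors of survival functions. *Carlo Alberto Notebooks* 132. Published in *Statistica Sinica* **20** (2010), 1455–1484.

Ferguson, T.S. and Phadia, E.G. (1979). Bayesian nonparametric estimation based on censored data. *Ann. Statist.* **7**, 163–186.

Gilbert, E.J. (1959). On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.* **30**, 688–697.

Gnedin, A. and Pitman, J. (2005). Regenerative composition structures. *Ann. Probab.* **33**, 445–479.

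Hjort, N.L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18**, 1259–1294.

James, L.F. (2006). Poisson calculus for spatial neutral to the right processes. *Ann. Statist.* **34**, 416–440.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

Lovász, L. and Plummer, M.D. (1986). *Matching Theory.* North-Holland, Amsterdam.

Riva-Palacio, A. and Leisen, F. (2018). Bayesian nonparametric estimation of survival functions with multiple-samples information. *Electron. J. Statist.* **12**, 1330–1357.

Riva-Palacio, A., Leisen, F. and Griffin, J. (2022). Survival regression models with dependent Bayesian nonparametric priors. *J. Amer. Statist. Assoc.* **117**, 1530–1539.

Riva-Palacio, A., Lijoi, A. and Leisen, F. (2024). Restricted mean survival times for comparing grouped survival data: a Bayesian nonparametric approach. arXiv:2407.11614.

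Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, Cambridge.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* **375/376**, 406–443.

Topkis, D.M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* **26**, 305–321.

Zhou, M. (2004). Nonparametric Bayes estimator of survival functions for doubly/interval censored data. *Statistica Sinica* **14**, 533–546.
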